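# Kernel Learning with Label Noise and a Budget of Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass classifiers that hold at most $B$ inputs at a time and see inputs only through a kernel. Their other memory and their running time are unrestricted. We assume that labels are flipped with an input-dependent probability of at most $\eta<1/2$, and that the kernel ball of radius $\lambda$ contains a minimizer of the ramp risk. For fixed $\lambda\ge4$ and $\eta>0$, and every budget $B=n^{\beta}$ with $0<\beta\le1$, we prove that the minimax excess risk over kernels and distributions is $(nB)^{-1/2+o(1)}$. Learners that never discard a support vector cannot improve on the order $1/B$. Constant budgets behave differently. A budget of $8\lambda^2$ gives consistency at rate $n^{-1/(4\lambda^2+3)}$, but for large $\lambda$ no constant budget gives a rate better than $n^{-O(\log\lambda/\sqrt\lambda)}$. The lower bounds use no computational assumptions.

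## 1 Introduction

A kernel classifier must keep its support vectors, and label noise makes them numerous. For the hinge loss their number grows linearly with the sample size [20]. The ramp loss was proposed as a remedy [7]. Chen, Liang and Jian [6] showed that its empirical minimizer over a kernel ball is consistent when the ball contains a minimizer of the ramp risk. They also introduced an online heuristic, PA-RAMP, whose number of support vectors stayed nearly constant in experiments as the noise increased. Their theorem concerns a method that stores the whole sample, and their sparse method has no guarantee. Two questions remain:

- First, under the same assumption and with noisy labels, how close to the Bayes risk can a one-pass learner get with $B$ support vectors?
- Second, can $B$ be independent of both the noise level and the sample size, and at what cost?

Earlier work does not settle them. Budgeted Perceptrons [3, 10, 14] bound their mistakes by the hinge loss. Since the hinge risk is at least twice the Bayes risk, those bounds do not give consistency under noise. Sparsification after training [8] reduces the final classifier but not the storage used to find it. The efficient algorithm of [5] for bounded noise reaches the noise bound $\eta$, which can be far above the Bayes risk. Learning from only the first $B$ examples gives excess risk $\tilde O(1/B)$ [11, 15], and projecting onto $B$ random inputs gives a guarantee of that order too [1]. Neither guarantee falls below $1/B$ as the stream grows.

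In this paper we determine the minimax exponent for every polynomial budget. For example, with $B=n^{0.01}$ the optimal rate is $n^{-0.505+o(1)}$, whereas the guarantees above give about $n^{-0.01}$. We also show that the best exponent for constant budgets is positive but polynomially small in $\lambda$. Section 2 defines the model, Section 3 states the results, and Section 4 describes the learner. The proofs are in the Appendix.

## 2 Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from a distribution $\mathbb P$ on $\mathcal X\times\{-1,+1\}$ with input marginal $\mu$. Write $R(f)$ for the misclassification rate of a classifier $f$ and $R^\star$ for the Bayes risk. Let $K$ be a kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$, and put $K_x=K(x,\cdot)$. The ramp loss and ramp risk are

$$\phi(t)=\min\{\max\{1-t,0\},1\},\qquad R_\phi(g)=\mathbb E\,\phi(Yg(X)).$$

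**Definition 1 (Bounded noise with a margin).** *The class $\mathcal P(\lambda,\eta)$ consists of the pairs $(K,\mathbb P)$ for which some $g\in\mathcal H$ with $\|g\|\le\lambda$ satisfies, almost surely,*

$$|g(X)|\ge1,\qquad \mathbb P[Y\ne\operatorname{sign}g(X)\mid X]\le\eta .$$

The second condition, with $\eta<1/2$, is known as Massart noise. Under it, a function minimizes $R_\phi$ among all measurable functions exactly when it has the Bayes sign and absolute value at least one almost surely. Thus Definition 1 is the consistency assumption of [6, Theorem 3] together with bounded noise.

**Definition 2 (Learner with budget $B$).** *The learner reads the examples once and holds at most $B$ past inputs, its support vectors. When an example arrives, it sees the label and the kernel values among the new input and the stored ones. It may then store the new input and discard old ones. It may randomize, and it may remember any numbers it has seen or computed. Its final prediction at $x$ depends on those numbers and on the kernel values among $x$ and the stored inputs.*

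The learner knows $n,B,\lambda,\eta$. It has no other access to the inputs, so explicit feature maps are outside the model. The minimax excess risk is

$$\mathcal E(n,B)=\inf_{\text{learners}}\ \sup_{(K,\mathbb P)\in\mathcal P(\lambda,\eta)}\big(\mathbb E R(\hat f)-R^\star\big).$$

## 3 Main theoretical results

The first result shows that every polynomial budget allows an exponent that depends on neither the margin nor the noise level.

**Theorem 1.** *Fix $\lambda\ge1$, $0\le\eta<1/2$ and $\kappa>0$. For all sufficiently large $n$ and all $n^\kappa\le B\le n$,*

$$\mathcal E(n,B)\le(nB)^{-1/2+\kappa}.$$

The exponent is optimal, even for uniform label flips.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $\lambda\ge4$, $0<\eta<1/2$ and $1\le B\le n$,*

$$\mathcal E(n,B)\ge c\,\eta(1-2\eta)\min\Big\{1,\frac{\lambda^2}{\sqrt{nB}}\Big\}.$$

*The hard distribution flips every label with probability exactly $\eta$. For learners that never discard a stored input, the bound holds with $B$ in place of $\sqrt{nB}$.*

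Hence, for fixed $\lambda\ge4$, $0<\eta<1/2$ and $0<\beta\le1$,

$$\mathcal E(n,\lceil n^\beta\rceil)=n^{-(1+\beta)/2+o(1)}.\tag{1}$$

PA-RAMP never discards. By Theorem 2, no change to its selection rule can make it substantially better, in the worst case, than keeping the first $B$ examples. The proof uses a Gram matrix with block structure, as do the lower bounds on kernel evaluations in [4].

We next consider budgets that do not grow. They are enough to recover the ramp risk guarantee on every distribution.

**Theorem 3.** *Fix $\lambda\ge1$. There is a learner with budget at most $8\lambda^2$ such that, for all sufficiently large $n$ and every pair $(K,\mathbb P)$,*

$$\mathbb E R(\hat f)\le\inf_{\|g\|\le\lambda}R_\phi(g)+n^{-1/(4\lambda^2+3)}.$$

*On $\mathcal P(\lambda,\eta)$ the infimum equals $R^\star$, for every $\eta<1/2$.*

The proof combines random search with the sparsification idea of [8]. Letting $\beta\to0$ in (1) suggests that a large enough constant budget might give a rate near $n^{-1/2}$. This is false.

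**Theorem 4.** *There are absolute constants $C$ and $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$, $0<\eta<1/2$ and fixed $B$, and all sufficiently large $n$,*

$$\mathcal E(n,B)\ge n^{-C\log\lambda/\sqrt\lambda}.$$

The threshold on $n$ depends on $\lambda,\eta,B$ and is very large. The hard distribution uses moment matching, as in statistical query lower bounds [12], and block composition of dual polynomials [19]. The analysis stops the learner once it knows too much, an idea from time–space lower bounds [18] that was recently applied to moment-matching problems [16]. Those results limit the number of stored bits. Here that number is unlimited, and we rely on a symmetry of the kernel instead.

## 4 Optimization

This section describes the learner of Theorem 1. It repeatedly finds a set on which its classifier is mostly wrong, and flips its predictions there.

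To find such a set inside a region $S$, it stores a few inputs from $S$ and examines halfspaces in their span. This can fail for two reasons.

1. The misclassified points may share a direction outside the span. That direction is rare in $S$, and a *probe* finds a much smaller region containing many of these points.
2. Correctly classified points may conceal the errors, and differ from them only in a direction outside the span. A probe then finds the concealing points. We enlarge the resulting set to a *hull* that depends only on the span. Either the hull contains many errors and we search inside it, or removing it makes the errors easier to see.

The cost of finding a smaller region is almost exactly offset by its smaller mass. This keeps the exponent independent of $\lambda$.

Fix $0<\delta\le1/9$ and a small target accuracy $\varepsilon$. Put

$$\ell=\lceil\log(1/\varepsilon)\rceil,\quad \varepsilon_0=\varepsilon^{1+\delta},\quad D=\lceil\varepsilon^{-\delta}\rceil,\quad M=\lceil\varepsilon^{-1-3\delta}\rceil,$$

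and define the constants

$$h=1-2\eta,\quad J=\lceil2/\delta^2\rceil,\quad t_0=\frac1{2\lambda^2},\quad t_{i+1}=\frac{t_i^2}{16},\quad a=\frac{h\,t_J}{64}.$$

A *batch* consists of the next $M$ examples, and hats denote averages over a batch. Every set below has an indicator that the learner can evaluate on an arriving input. The argument $q$ is a proposed upper bound on $\mu(S)$, and $\sigma$ is the label to which predictions would be changed.

**Algorithm 1** SEARCH$(S,q,\sigma)$

1. Store the first $D$ inputs $x_1,\dots,x_D$ of a batch that lie in $S$. Let $V$ be the span of the $K_{x_i}$, and put $z(x)=(K(x,x_i))_{i\le D}$ and $r_x=K_x-P_VK_x$, where $P_V$ is the orthogonal projection.
2. Let $\mathcal A$ be the class of sets $S\cap\{x:\langle w,z(x)\rangle\ge0\}$, $w\in\mathbb R^D$, with at most $\ell^2$ recorded hulls removed. Initially this call has recorded none.
3. Perform $\ell^2$ stages. In each stage, for every $0\le i<J$ and every power of two $p\in[\varepsilon_0,q\varepsilon^{\delta/3}]$, run the following *job* $\lceil\ell^3\varepsilon^{-\delta^2}q/p\rceil$ times:
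   - Compute $H=\mathrm{PROBE}(t_i/4,p)$ and the $\ell^2$ sets returned by $\mathrm{HULL}(H)$.
   - Call SEARCH$(\cdot,\ell p,\sigma)$ on $H$ and on each of these sets.
   - Discard the inputs stored by the job.

   At the end of the stage, record all its hulls, which enlarges $\mathcal A$.
4. On a new batch, call $A\in\mathcal A$ *admissible* if $\hat\mu(A)\ge\varepsilon_0$ and $\hat{\mathbb E}[\sigma Y1_A]\ge h\hat\mu(A)/3$. Submit an admissible set of largest empirical mass, if there is one.

**PROBE$(\tau,p)$.** Choose a uniformly random input $x_0\in S$ from a batch and set $u=r_{x_0}$. Then repeat the following, with a new batch each time. Put $H=S\cap\{|u|\ge\tau\}$. If $\hat\mu(H)\le p/2$, return $H$. Otherwise choose a uniformly random batch input $x\in H$ and update

$$u\leftarrow u-\tau\operatorname{sign}(u(x))\,r_x .$$

This is a fixed-step form of passive-aggressive regression [9] with target zero. Since $u\perp V$, each update lowers $\|u\|^2$ by at least $\tau^2$. So $\|u\|\le1$ throughout, and there are at most $\tau^{-2}$ updates. Each random choice needs one storage slot, by reservoir sampling.

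**HULL$(H)$.** Use one batch to determine

$$\mathcal G=\{A\in\mathcal A:\ \hat\mu(A)\ge\varepsilon_0,\ \hat\mu(A\cap H)\ge4a\hat\mu(A)\}.$$

The *record* of an input $x$ is $(1_S(x),z(x))$. It determines membership in every set of $\mathcal A$. Given a finite multiset of records, cover it greedily: while some $A\in\mathcal G$ has fewer than a fraction $a$ of its records covered, cover all its records. Break ties by a rule that depends only on the multiset.

Now take the records of a new batch. Define the hull $\hat S$ as the set of $x$ whose record is covered when this procedure is run on the batch together with $x$. Return the hulls from $\ell^2$ independent batches. Running a symmetric rule on the sample plus the query point is the device of [13]. A hull is a function of the record, so keeping it requires no further support vectors.

**The outer loop.** Start with $f\equiv+1$ and perform $\lceil\ell^{2+15/\delta}\rceil$ rounds. In each round, run SEARCH$(\{f=-\sigma\},1,\sigma)$ for both signs $\sigma$. Retain the submission of largest empirical mass, with the inputs needed to evaluate it. At the end of the round, flip $f$ on that set, if there is one.

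A routine that cannot find the inputs it needs returns empty sets. Routines are padded to fixed lengths. Several jobs may read the same batches, according to a data-independent schedule given in the Appendix.

## 5 Conclusion

Under bounded noise and a fixed margin, the minimax rate for polynomial budgets is $(nB)^{-1/2+o(1)}$. For $B=n^\beta$ with $\beta<1$, attaining it requires discarding support vectors. For large $\lambda$, the best exponent over constant budgets lies between $1/(4\lambda^2+3)$ and $C\log\lambda/\sqrt\lambda$, and its exact order remains open. The learner of Theorem 1 remembers many kernel values and searches over halfspaces, so it is not computationally efficient.

## Appendix

### Proof of Theorem 1

Constants $C$ may depend on $\lambda,\eta,\delta$, and $\varepsilon$ is sufficiently small in terms of them. "With high probability" means with failure probability at most $\varepsilon^{10}$, conditionally on the history before the routine in question. We will see that there are at most $\varepsilon^{-3}$ routines, so union bounds over them are harmless.

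We use the relative Vapnik–Chervonenkis inequality [2, Theorem 5.1]. For a class of events with growth function $\Pi$, with probability at least $1-\alpha$, every event $F$ in the class satisfies

$$|\hat{\mathbb P}(F)-\mathbb P(F)|\le C\big(\sqrt{\mathbb P(F)\Delta}+\Delta\big),\qquad \Delta=\frac{\log\Pi(2M)+\log(8/\alpha)}{M}.$$

A call records at most $\varepsilon^{-2}$ hulls, so $\mathcal A$ has $\log\Pi(2M)\le C(D\ell+\ell^3)$. Taking $\alpha=e^{-\ell^2}$ gives $\Delta\le\varepsilon^{1+2\delta}\ell^C$. Thus, with high probability,

$$|\hat{\mathbb P}(F)-\mathbb P(F)|\le\frac{\mathbb P(F)+\varepsilon_0}{\ell}.\tag{2}$$

This holds for any event fixed before the batch, and uniformly over its intersections with sets of $\mathcal A$. It also holds for samples of size $M+1$. Two consequences follow. Every set returned by PROBE$(\tau,p)$ has mass at most $p$, and every admissible set satisfies

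$$\mathbb E[\sigma Y1_A]\ge h\hat\mu(A)/4.\tag{3}$$

The left side of (3) is exactly the decrease in risk obtained by flipping $f$ on $A$.

Consider a call with $\varepsilon_0\le\mu(S)\le q$. With high probability Step 1 finds $D$ inputs. Let $\Sigma=\mathbb E[K_X\otimes K_X\mid S]$, and let $\hat\Sigma$ be its empirical version on those inputs. The expected Hilbert–Schmidt distance between them is at most $D^{-1/2}$. By the bounded differences inequality, the distance is at most $\ell D^{-1/2}$ with high probability. Since $\hat\Sigma$ vanishes on $V^\perp$, Markov's inequality gives

$$\mu(S\cap\{|v|\ge t\})\le q\ell\varepsilon^{\delta/2}/t^2\quad\text{for all }t>0\text{ and }v\perp V\text{ with }\|v\|\le1.\tag{4}$$

**Lemma 1.** *In such a call, suppose (4) holds. Let $T\subseteq S$ be determined before a stage, with*

$$\mu(T)\ge\varepsilon^{1+\delta/2},\qquad \|\mathbb E[r_X\mid T]\|\ge1/\lambda.$$

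*With high probability, some probe of that stage returns a set $H$ with $\mu(H\cap T)\ge t_J\mu(T)/2$.*

*Proof.* Put $v=\mathbb E[r_X\mid T]$ and $G_i=S\cap\{|v|\ge t_i\}$. We have $\mathbb E[v(X)\mid T]=\|v\|^2\ge2t_0$ and $|v|\le1$. Hence $\mu(G_0)\ge t_0\mu(T)\ge\varepsilon_0\ge\varepsilon^2$. The sets $G_i$ increase, so some $i<J$ satisfies

$$\mu(G_{i+1})\le\varepsilon^{-\delta^2}\mu(G_i).$$

Choose the power of two $p$ with $\ell\mu(G_{i+1})\le p<2\ell\mu(G_{i+1})$. By (4), it lies in $[\varepsilon_0,q\varepsilon^{\delta/3}]$. Consider the probes with this $p$ and $\tau=t_i/4$.

With high probability, all their batches satisfy (2) for $S$, $G_i$ and $G_{i+1}$. Condition on such batches. The probes are then independent, because they use separate random choices. Each starts at a point of $G_i$ with probability at least

$$\frac{\mu(G_i)}{2q}\ge\frac{\varepsilon^{\delta^2}p}{4\ell q}.$$

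Each update chooses its point from a set of empirical mass greater than $p/2$. That point lies in $G_{i+1}$ with conditional probability at most $4/\ell$. There are at most $\tau^{-2}$ updates, so all of them avoid $G_{i+1}$ with probability at least $1/2$. Except with probability $e^{-\ell^2/8}$, some probe therefore starts in $G_i$ and makes no update from $G_{i+1}$.

The final function $u$ of that probe satisfies

$$|\mathbb E[u(X)\mid T]|=|\langle u,v\rangle|\ge t_i-t_{i+1}/\tau=3\tau .$$

On $T$ we have $|u|\le\tau+1_H$. Hence $\mu(H\mid T)\ge2\tau\ge t_J/2$. ∎

**Lemma 2.** *Let $H$ and $A\in\mathcal A$ be determined before HULL$(H)$ starts. Suppose $p\ge\varepsilon_0$ and*

$$\mu(H)\le p,\qquad\mu(A)\ge2\varepsilon_0,\qquad\mu(A\cap H)\ge8a\mu(A).$$

*With high probability, one of the hulls satisfies $\mu(\hat S)\le\ell p$ and $\mu(\hat S\cap A)\ge a\mu(A)/6$.*

*Proof.* Condition on a first batch satisfying (2), so that $A\in\mathcal G$. Run the greedy procedure on $M+1$ new independent inputs. By (2), with high probability every set of $\mathcal G$ has at least a fraction $2a$ of its sample points in $H$.

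When a set with $k$ sample points is chosen, fewer than $ak$ of them are already covered. It therefore covers at least $ak$ new points of $H$, and at most $k$ new points in all. So the covered fraction of the sample is at most $\hat\mu(H)/a\le2p/a$. At termination, at least a fraction $a$ of the points of $A$ are covered.

The procedure is symmetric in the $M+1$ inputs, and the last one is covered exactly when it belongs to the hull of the others. Thus

$$\mathbb E\mu(\hat S)\le3p/a,\qquad \mathbb E\mu(\hat S\cap A)\ge a\mu(A)/3 .$$

By Markov's inequality, the first required bound fails with probability at most $3/(a\ell)$. The second holds with probability at least $a/6$. Both hold with probability at least $a/12$, and there are $\ell^2$ independent attempts. ∎

Let $g$ be the function in Definition 1, and define $e(A)=\mu(A\cap\{\sigma g\ge1\})$. For $A\subseteq\{f=-\sigma\}$, this is the mass in $A$ on which $f$ differs from the Bayes classifier.

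**Lemma 3.** *Consider a call with $\mu(S)\le q$ and $e(S)\ge\varepsilon^{1+\delta/4}$. With high probability, one of the following holds:*

1. *It submits a set of empirical mass at least $e(S)/5$.*
2. *It makes a recursive call $(S',q',\sigma)$ with $\mu(S')\le q'$ and $e(S')\ge e(S)/\ell^3$.*

*Proof.* The function $P_Vg$ is linear in $z$, so $A_0=S\cap\{\sigma P_Vg\ge0\}$ belongs to $\mathcal A$. Note that $\langle g,r_x\rangle=g(x)-P_Vg(x)$.

Suppose first that $T=(S\setminus A_0)\cap\{\sigma g\ge1\}$ has mass at least $e(S)/2$. On $T$ we have $\sigma\langle g,r_x\rangle\ge1$, so $\|\mathbb E[r_X\mid T]\|\ge1/\lambda$. Lemma 1 gives a set $H$ with $e(H)\ge t_Je(S)/4$, and the second conclusion holds.

Otherwise $e(A_0)\ge e(S)/2$. We show that after $k$ stages either one of the conclusions is assured, or there is $A_k\in\mathcal A$ with

$$A_k\subseteq A_0,\qquad\mu(A_k)\le(1-a/6)^k,\qquad e(A_k)\ge\Big(\frac12-\frac k{\ell^3}\Big)e(S)\ge\frac{e(S)}4.\tag{5}$$

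Given $A_k$ with $k<\ell^2$, let $T=A_k\cap\{\sigma g\le-1\}$. If $\mu(T)\le h\mu(A_k)/4$, the noise condition gives

$$\mathbb E[\sigma Y1_{A_k}]\ge\big(h(1-h/4)-h/4\big)\mu(A_k)\ge h\mu(A_k)/2.$$

By (2), $A_k$ will be admissible in Step 4, and the first conclusion holds.

If $\mu(T)>h\mu(A_k)/4$, then Lemma 1 applies to stage $k+1$, because $\sigma\langle g,r_x\rangle\le-1$ on $T$. It gives a set $H$ with $\mu(H\cap A_k)\ge8a\mu(A_k)$. By Lemma 2, some hull $\hat S$ has mass at most $\ell p$ and covers a fraction $a/6$ of $A_k$. If $e(\hat S)\ge e(S)/\ell^3$, the second conclusion holds. Otherwise $A_{k+1}=A_k\setminus\hat S$ satisfies (5).

For $k=\ell^2$, (5) is impossible, since $(1-a/6)^{\ell^2}<e(S)/4$. ∎

**Accuracy.** Each recursive call multiplies the parameter $q$ by at most $\ell\varepsilon^{\delta/3}\le\varepsilon^{\delta/4}$, and all parameters are at least $\varepsilon_0$. The recursion depth is therefore at most $5/\delta$.

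Assume that (3) and Lemma 3 hold at every call. Then the risk never increases. Suppose a round starts with excess risk $\gamma\ge\varepsilon$. The classifier differs from the Bayes classifier on mass at least $\gamma$, so one of the two initial calls has $e(S)\ge\gamma/2$.

Follow the second conclusion of Lemma 3 until the first occurs. Along this path, $e(S)\ge\gamma\ell^{-15/\delta}/2\ge\varepsilon^{1+\delta/4}$, so the lemma continues to apply. By (3), the round lowers the risk by at least $h\gamma\ell^{-15/\delta}/40$. After all rounds, the excess risk is at most $\max\{\varepsilon,\exp(-h\ell^2/40)\}=\varepsilon$. Including the failure event, its expectation is at most $2\varepsilon$.

**Budget and sample size.** The parameters of the children of a call with parameter $q$ sum to at most $q\varepsilon^{-\delta^2}\ell^C$. By the depth bound, the parameters in its whole subtree sum to at most

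$$q\varepsilon^{-5\delta}\ell^C.\tag{6}$$

Each parameter is at least $\varepsilon_0$, so the subtree has at most $q\varepsilon^{-1-6\delta}\ell^C$ calls. This also justifies the union bounds above.

Fix $\rho\in[\varepsilon,1]$ and schedule the jobs as follows.

- A call with $q\le\rho$ runs all jobs of a stage simultaneously, including their recursive calls.
- A call with $q>\rho$ treats the pairs $(i,p)$ in turn. If $\ell p>\rho$, it runs their jobs and recursive calls one at a time. Otherwise it runs the jobs in simultaneous groups of $\lfloor\rho/(\ell p)\rfloor$.

Since the depth is bounded, a call with $q\le\rho$, or a group, finishes in $\ell^C$ batches. Each call accounts for $D+O(1)$ stored inputs. By (6), a group or a call with $q\le\rho$ thus stores at most $\rho\varepsilon^{-1-7\delta}\ell^C$ inputs. The active chain of larger calls, the best submission and the current classifier need a further $D\ell^C$.

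Also by (6), a round has at most $\rho^{-1}\varepsilon^{-5\delta}\ell^C$ calls with $q>\rho$. The number of groups obeys the same bound. Indeed, the parameters in a full group sum to at least $\rho/2$, and each large call has at most $\ell^C$ incomplete groups. Multiplying by the batch size and the number of rounds, the learner needs

$$\text{budget at most }\rho\,\varepsilon^{-1-9\delta}\quad\text{and}\quad\text{at most }\rho^{-1}\varepsilon^{-1-9\delta}\text{ examples.}$$

Finally, take $\delta=\min\{\kappa,1\}/9$, $\varepsilon=(nB)^{-1/(2+18\delta)}$ and $\rho=\sqrt{B/n}$. These two quantities become $B$ and $n$. Moreover $\rho/\varepsilon=B\varepsilon^{9\delta}\ge1$, as required. For large $n$ we have $2\varepsilon\le(nB)^{-1/2+\kappa}$. ∎

### Proof of Theorem 2

Let $k=\lfloor(\lambda^2-2)/8\rfloor\ge1$, and let $N$ be the least even integer that is at least $\max\{8\sqrt{nB}/\eta,\,4k\}$. Take $X$ uniform on $\{1,\dots,N\}$ and

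$$K(x,x')=\tfrac12+\tfrac12\,1\{x=x'\}.$$

Let $g=-1$ on $k$ values, called negative, and $g=1$ on the others. Then $\|g\|^2\le2+8k\le\lambda^2$. Flip each label with probability $\eta$.

Fix the learner's random seed and reveal all labels in advance. The learner makes at most $nB$ adaptive comparisons, each revealing whether two inputs are equal. We process them one at a time.

Suppose index $i$ has taken part in at most $N/2$ comparisons, all with unequal outcomes. Condition on the transcript and on all other inputs. At least $N/2$ values remain possible for $X_i$, and their likelihoods differ by a factor of at most $1/\eta$. So each value has conditional probability at most

$$\alpha=\frac2{\eta N}.$$

Call an index *fresh* while it has had fewer than $N/2$ comparisons, all unequal. Call a value *found* if it belongs to an index that is no longer fresh or is stored at the end. A negative value is first found in one of three ways.

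- An index reaches $N/2$ unequal comparisons. This happens at most $4nB/N$ times, and each time the value is negative with conditional probability at most $k\alpha$.
- Two fresh indices are compared and have the same negative value. This has conditional probability at most $k\alpha^2$ per comparison.
- A fresh index is stored at the end. There are at most $B$ of these, each negative with conditional probability at most $k\alpha$.

Since $4/N\le\alpha$, $B\le n$ and $\alpha\sqrt{nB}\le1/4$, the expected number of negative values found is at most

$$k(2nB\alpha^2+B\alpha)\le k/2.$$

The final classifier gives the same answer on all unstored values. At least $N-k-B\ge k$ of these are positive, and on average at least $k/2$ are negative. Its expected excess risk is therefore at least $(1-2\eta)k/(2N)$, which gives the first claim.

For a learner that never discards, define $N$ with $B$ in place of $\sqrt{nB}$. An input that adds a new value to storage has had at most $B\le N/2$ comparisons, all unequal. The expected number of stored negative values is thus at most $Bk\alpha\le k/2$, and we conclude as before. ∎

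### Proof of Theorem 3

Let $k=\lfloor4\lambda^2\rfloor$ and $\ell=\lceil\log(1/\varepsilon)\rceil$. A trial stores the next $k$ inputs, gives them independent random signs $\sigma_i$, and forms

$$f_j=\frac12\sum_{i\le j}\sigma_iK_{x_i},\qquad0\le j\le k.$$

It tests all classifiers $\operatorname{sign}(f_j-t)$, $t\in\mathbb R$, on $\lceil\ell^2\varepsilon^{-2}\rceil$ new examples. The learner performs $\lceil\ell^2\varepsilon^{-k}\rceil$ trials and keeps the classifier with the least empirical error so far. It needs budget $2k$. By uniform convergence for thresholds, all estimates are within $\varepsilon$ of the true risks, except with probability at most $\varepsilon$.

Fix $g$ with $\|g\|\le\lambda$. Call step $j+1$ *useful* if $\sigma_{j+1}(g-f_j)(x_{j+1})>1/2$. A useful step lowers $\|g-f_j\|^2$ by more than $1/4$, so at most $k$ consecutive steps from the start can be useful. While $\mu(|g-f_j|>1/2)>\varepsilon$, the next step is useful with probability at least $\varepsilon/2$. Hence, with probability at least $(\varepsilon/2)^k$, a trial contains an $f_j$ with

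$$\mu(|g-f_j|>1/2)\le\varepsilon.$$

For small $\varepsilon$, some trial does so except with probability at most $\varepsilon$.

Where $|g-f_j|\le1/2$, a threshold $t$ uniform on $[-1/2,1/2]$ misclassifies $(x,y)$ with probability

$$\phi\big(yf_j(x)+1/2\big)\le\phi(yg(x)).$$

Some threshold therefore has risk at most $R_\phi(g)+\varepsilon$, and $\mathbb E R(\hat f)\le R_\phi(g)+5\varepsilon$. The learner uses $O(\ell^4\varepsilon^{-k-2})$ examples. For large $n$ we may take $\varepsilon=n^{-1/(4\lambda^2+3)}/5$. ∎

### Proof of Theorem 4

**The kernel.** Let $d$ be the largest multiple of $32$ with $2d^2\le\lambda$, and put $Q=2^{d/32}$. Choose a family $\Theta$ of $Q^2$ subsets of $\{1,\dots,d\}$, each of size $d/2$, such that $|U\setminus U'|\ge d/8$ for distinct members. A greedy choice works: by Hoeffding's inequality for sampling without replacement, each chosen set excludes at most a fraction $e^{-d/16}$ of the candidates.

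Let $m=\lceil10\log n/\log Q\rceil$ and $r=80m$. An input has $r$ blocks $x_j\in\{-1,1\}^d$, and

$$K(x,x')=\frac12+\frac1{2rd^2}\sum_{j=1}^r\langle x_j,x_j'\rangle^2 .$$

For a hidden parameter $\theta\in\Theta^r$, define

$$u_j=\sum_{l\in\theta_j}x_{jl},\qquad \xi_j=\prod_{l\in\theta_j}x_{jl}=e^{\mathrm i\pi u_j/2},\qquad g_\theta=\frac2r\sum_{j=1}^ru_j^2-1.$$

The kernel has features $1/\sqrt2$ and $x_j^{\otimes2}/(d\sqrt{2r})$. These give $\|g_\theta\|^2\le2+2d^4\le\lambda^2$.

Let $\Gamma$ be the set of $\xi\in\{-1,1\}^r$ with fewer than $r/4$ negative entries. If $\xi_j=-1$, then $|u_j|\ge2$. Thus $g_\theta\ge1$ when $\xi\notin\Gamma$, while $g_\theta=-1$ when $u=0$.

**The distribution.** For uniform $\xi$ we have $\mathbb P(\Gamma)\le e^{-r/8}$. A polynomial $p$ of degree at most $k$ on the cube satisfies $\|p\|_2\le e^k\|p\|_1$ [17, Theorem 9.22]. For $k=4m$, the Cauchy–Schwarz inequality gives $\mathbb E|p|1_\Gamma\le e^{-m}\|p\|_1$. So, for $m\ge2$,

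$$\mathbb E|p|1_\Gamma\le\tfrac14\,\mathbb E|p|1_{\Gamma^c}.$$

By the Hahn–Banach theorem, every function $\Gamma\to[-1,1]$ therefore has an extension to the cube that is bounded by $1/4$ off $\Gamma$ and is orthogonal to all polynomials of degree at most $4m$. Let $F_0$ extend the constant $1$, and let $F_1$ extend the indicator of $(1,\dots,1)$. By averaging, we may take both to be symmetric. Define

$$\Psi=F_1(\xi)\prod_{j=1}^r\frac{\sin(\pi u_j/4)}{\pi u_j/4},\qquad w_\theta(x,y)=-F_0(\xi)+1\{y=-1\}\Psi,$$

where a factor with $u_j=0$ equals one. Off $\Gamma$ we have $|\Psi|\le1/4$. On $\Gamma$ we have $\Psi=1\{u=0\}$, because $\xi=(1,\dots,1)$ forces every $u_j$ to be a multiple of four. In particular $|w_\theta|\le1$.

Under the reference distribution $\mathbb P_0$, let $X$ be uniform and let $Y$ be independent of $X$, with $\mathbb P_0[Y=-1]=\eta/2$. Let $\mathbb P_\theta$ have density $(1+w_\theta)/Z$ with respect to $\mathbb P_0$. The normalizer $Z=1+(\eta/2)\mathbb E_0\Psi$ lies in $[3/4,5/4]$ and does not depend on $\theta$.

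On $\Gamma$, the distribution $\mathbb P_\theta$ is supported on $\{u=0,\ y=-1\}$. Off $\Gamma$, the density at $y=-1$ is at most $4/3$ times the density at $y=+1$, so $\mathbb P_\theta[Y=-1\mid X]\le2\eta/3$. Hence $(K,\mathbb P_\theta)\in\mathcal P(\lambda,\eta)$. Since $\mathbb P_0[u_j=0]\ge1/d$, the constant classifier satisfies

$$R(+1)-R^\star=\mathbb P_\theta[u=0]\ge\frac\eta4\,d^{-80m}.\tag{7}$$

**Correlations.** The function $\sin(\pi u/4)/(\pi u/4)$ is the average of $e^{\mathrm i\omega u}$ over $\omega\in[-\pi/4,\pi/4]$. Expand $F_0$ and $F_1$ in monomials, all of which have degree greater than $4m$. For each $y$, this writes $w_\theta$ as a signed mixture of functions $\exp(\mathrm i\sum_j\omega_ju_j)$, of total weight at most $2\cdot2^{r/2}$. In every term, more than $4m$ frequencies lie in $[\pi/4,3\pi/4]$.

The inner product of two such terms factors over blocks. If $\omega_j\in[\pi/4,3\pi/4]$ and $\theta_j\ne\theta'_j$, each coordinate of $\theta_j\setminus\theta'_j$ contributes $|\cos\omega_j|\le2^{-1/2}$. That block then contributes at most $2^{-d/16}=Q^{-2}$. Consequently,

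$$|\mathbb E_0[w_\theta w_{\theta'}]|\le2^{r+2}Q^{-2m}\quad\text{if }\theta,\theta'\text{ agree in at most }3m\text{ blocks.}\tag{8}$$

**Exposure.** Fix the learner's random seed and draw $\theta$ uniformly. The state $s_t$ after $t$ examples consists of the stored inputs and all remembered numbers. The *pattern* of block $j$ is the list of the $j$th blocks of the stored inputs.

Say that a state *exposes* $\theta$ if there is a map $L$ from patterns to $Q$-element subsets of $\Theta$ such that $\theta_j\in L(\text{pattern of }j)$ for at least $m$ blocks. The number of such maps is bounded by a constant $C_0=C_0(d,B)$, independent of $n$. Put $\zeta=Q^{-m/3}$.

**Lemma 4.** *Suppose a state does not expose $\theta$, and let $T$ be a set of $m$ blocks. Let $\pi$ be uniform among the block permutations that preserve patterns and fix every block of $T$. If $d$ exceeds an absolute constant, the mixture $\mathbb E_\pi\mathbb P_{\pi\theta}$ is within total variation distance $\zeta$ of $\mathbb P_0$.*

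*Proof.* Partition the blocks outside $T$ into classes by pattern. In each class, list the $Q$ most frequent values of $\theta_j$. Since $\theta$ is not exposed, fewer than $m$ blocks carry a listed value. Every unlisted value occupies at most a fraction $1/Q$ of its class.

If $\theta$ and $\pi\theta$ agree in more than $3m$ blocks, they agree in some $m$ unlisted blocks outside $T$. In a class of size $N$, they agree in $k$ specified unlisted blocks with probability at most

$$\frac{(N/Q)^k}{N(N-1)\cdots(N-k+1)}\le(e/Q)^k.$$

So agreement in more than $3m$ blocks has probability at most $2^r(e/Q)^m$. The permutations form a group, so the same bound holds for two independent permuted copies of $\theta$. By (8),

$$\|\mathbb E_\pi w_{\pi\theta}\|_{L^2(\mathbb P_0)}^2\le2^r(e/Q)^m+2^{r+2}Q^{-2m}\le\zeta^2,$$

using $r=80m$ and large $d$. The density of the mixture minus one equals $\mathbb E_\pi w_{\pi\theta}$, centered and divided by $Z$. The total variation distance is thus at most $\zeta/(2Z)\le\zeta$. ∎

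Let $I_t$ be the event that none of $s_0,\dots,s_t$ exposes $\theta$, and let $I_{-1}$ be the whole space. Permuting the blocks of $\theta$ and of all inputs preserves their joint law, all kernel values and the event $I_t$. If the permutation preserves the current patterns, it also preserves the current state. Hence, given $(s_t,\theta_T)$ and $I_t$, the law of $\theta$ is invariant under the group in Lemma 4. We obtain:

$$\text{given }(s_t,\theta_T)\text{ and }I_t,\text{ the next example has a law within }\zeta\text{ of }\mathbb P_0.\tag{9}$$

**Exposure is unlikely.** For fixed $T$, let $\nu_t$ be the sub-probability law of $(s_t,\theta_T)$ on $I_{t-1}$. Let $\nu_t^0$ be its law when all examples come from $\mathbb P_0$, independently of $\theta$. We claim that

$$\nu_t(F)\le\nu_t^0(F)+t\zeta\quad\text{for every event }F.\tag{10}$$

The two laws agree at $t=0$. Restricting to $I_t$ only removes mass. By (9), replacing the next example by one from $\mathbb P_0$ changes any probability by at most $\zeta$. Applying the same transition to both measures does not increase the mass of the positive part of their difference. This proves (10) by induction.

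If exposure first occurs at time $t$, then for some $L$ and some $T$ of size $m$ we have $\theta_j\in L(\text{pattern of }j)$ for all $j\in T$. For fixed $L$ and $T$, this event has $\nu_t^0$-probability $Q^{-m}$. Since $n\le Q^{m/10}$,

$$\mathbb P(I_n^c)\le(n+1)C_02^r(Q^{-m}+n\zeta)\le4C_02^{80m}Q^{-2m/15}\le Q^{-m/10}.$$

The last inequality holds when $d$ exceeds an absolute constant and $m$ is large in terms of $d$ and $B$.

**The final classifier.** By (9), the joint law of $s_n$ and a test example is within $2Q^{-m/10}$ of a law in which the test example is drawn from $\mathbb P_0$ independently of $s_n$. Under $\mathbb P_0$, no classifier beats the constant $+1$. Averaging over $\theta$ and using (7),

$$\mathbb E\big[R(\hat f)-R^\star\big]\ge\frac\eta4\,d^{-80m}-4Q^{-m/10}\ge\frac\eta8\,d^{-80m},$$

provided $Q^{1/10}\ge2d^{80}$ and $m$ is large. The first condition holds once $\lambda_0$ is large enough. Finally, $m=O(\log n/d)$ for large $n$, and $d$ is of order $\sqrt\lambda$. The right side is therefore at least $n^{-C\log\lambda/\sqrt\lambda}$ for an absolute constant $C$ and all sufficiently large $n$. ∎
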